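# On General Uniform Interpolation in Theory Extensions: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Sofronie-Stokkermans: if a theory allows quantifier elimination, is equality interpolating and is convex (for conjunctions of literals), then its extensions with uninterpreted function symbols have general uniform interpolation. The original assumptions of universality and stable infinity are not needed. The proof uses neither covers for uninterpreted functions nor a combination theorem. It changes finitely many function values in a model and applies compactness. We also reprove her theorem on function elimination, for local extensions of theories with quantifier elimination whose axioms keep the shared, eliminated and remaining extension symbols apart.

## 1 Introduction

In this paper we give a direct proof of the existence of uniform interpolants for certain theories extended with uninterpreted function symbols.

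A uniform interpolant of a ground formula $\phi$ is a consequence of $\phi$ over a chosen set of symbols which entails every ground consequence avoiding the other symbols of $\phi$. When only constants are eliminated, such formulae are called covers [6]. Covers exist for uninterpreted functions [3, 5], and Calvanese, Ghilardi, Gianola, Montali and Rivkin [4] showed that they transfer to suitable combinations of convex theories.

Sofronie-Stokkermans [12] introduced *general* uniform interpolants, in which function symbols are eliminated too. Her existence theorem [12, Theorem 10] states that $\mathcal T_0\cup\mathsf{UIF}_\Sigma$ has general uniform interpolation if $\mathcal T_0$ is convex, stably infinite, equality interpolating and universal, and allows quantifier elimination. The proof has two stages. Function symbols are removed by [12, Theorem 7], which is proved by embedding partial models into total ones. The remaining constants are removed using the existence of covers for uninterpreted functions and the combination theorem of [4].

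We prove the following.

- The existence theorem holds without universality and stable infinity, and follows from two elementary lemmas and compactness (Theorem 4). Functions and constants are eliminated together. No partial models, model completions, model extensions or rewriting procedures are used.
- The function elimination theorem [12, Theorem 7] follows from the first of these lemmas and the definition of locality (Theorem 2). As in [12], it needs quantifier elimination in the base theory and axioms that keep the shared, eliminated and remaining extension symbols apart.

In Theorem 4, convexity refers to conjunctions of literals. This is the notion in [4], and therefore the one required by the proof in [12]. The preliminaries of [12] phrase convexity for conjunctions of atoms. For completeness, Appendix A proves the theorem under that wording too, using universality.

The closest earlier argument is that of [4], from which we take the distinction between variables that a constraint determines and those that it does not. Defining new functions freely on fresh elements goes back at least to Winkler [13] (cf. [9]). Choosing one disjunct for each model is the idea of model-based projection [8], where shared representatives of terms are also used (cf. [7]). Our contribution is the way these ideas are combined. We name at once *all* subterms whose values in a given model can be named, so that no iteration is needed. We then test one consequence at a time, so that no model has to be extended.

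*Outline.* Section 2 fixes notation, and Section 3 recalls general uniform interpolants. Section 4 contains the two proofs, which are independent of each other. Section 5 concludes.

## 2 Preliminaries

### 2.1 Logical Theories

Let $\mathcal T_0$ be a theory with signature $\Pi_0=(\Sigma_0,\mathsf{Pred})$, let $\Sigma$ be a set of further function symbols (*extension symbols*), and let $C$ be an infinite set of free constants. Structures and ground formulae are over all these symbols. We write $s^{\mathcal A}$ for the value of a ground term $s$ in $\mathcal A$, and $\mathcal T_0\cup\mathsf{UIF}_\Sigma$ for $\mathcal T_0$ with no axioms on $\Sigma$. Signatures may be many-sorted, in which case only well-sorted equations are formed. A *constraint* is a finite conjunction of $\Pi_0$-literals.

**Quantifier elimination.** $\mathcal T_0$ allows quantifier elimination if every $\Pi_0$-formula is $\mathcal T_0$-equivalent to a quantifier-free one with no new free variables. In that case a $\Pi_0$-formula with arbitrary ground terms substituted for its free variables has a *ground equivalent*, built from $\Pi_0$ and those terms.

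**Convexity.** $\mathcal T_0$ is convex if a constraint which entails a nonempty finite disjunction of equations modulo $\mathcal T_0$ always entails one of them.

**Equality interpolation** [14]. $\mathcal T_0$ is equality interpolating if, whenever two constraints satisfy
$$\delta_1(\bar y,\bar z_1,x_1)\wedge\delta_2(\bar y,\bar z_2,x_2)\models_{\mathcal T_0}x_1\approx x_2,$$
there is a $\Pi_0$-term $t(\bar y)$ in their common variables with $\delta_1\wedge\delta_2\models_{\mathcal T_0}x_1\approx t(\bar y)$.

### 2.2 Local Theory Extensions

Let $\mathcal K$ be a finite set of universally closed $(\Pi_0\cup\Sigma)$-clauses, in each of which every variable occurs below an extension symbol. An *extension term* is a term with root in $\Sigma$. For a finite set $H$ of ground clauses and $\mathcal K'\subseteq\mathcal K$, let $\mathcal K'[H]$ be the finite set of ground instances of $\mathcal K'$ all of whose extension terms occur in $\mathcal K$ or $H$.

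The extension $\mathcal T_0\subseteq\mathcal T_0\cup\mathcal K$ is *local* [11] if, for every such $H$, satisfiability of $\mathcal T_0\cup\mathcal K[H]\cup H$ implies satisfiability of $\mathcal T_0\cup\mathcal K\cup H$.

### 2.3 Purification

We use Ackermann's reduction [1] in the following form. Let $\phi$ be a ground formula and $S$ the set of all its subterms. Introduce a variable $x_s$ for each $s\in S$. The quantifier-free $\Pi_0$-formula $P_\phi(\bar x)$ is the conjunction of:

1. $\phi$, with each argument $s$ of each atom replaced by $x_s$;
2. $x_s\approx g(x_{s_1},\dots,x_{s_k})$, for all $s=g(s_1,\dots,s_k)\in S$ with $g\in\Sigma_0$;
3. $\bigwedge_i x_{s_i}\approx x_{r_i}\rightarrow x_s\approx x_r$, for all $s=f(s_1,\dots,s_k)$ and $r=f(r_1,\dots,r_k)$ in $S$ with $f\notin\Sigma_0$.

Constants count as function symbols with $k=0$. Given a solution $d=(d_s)_{s\in S}$ of $P_\phi$ in a structure $\mathcal A$, let $\mathcal A[d]$ be obtained from $\mathcal A$ by the assignments
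$$f(d_{s_1},\dots,d_{s_k}):=d_s\qquad\text{for all }s=f(s_1,\dots,s_k)\in S\text{ with }f\notin\Sigma_0 .$$

**Lemma 1.** *$\mathcal A[d]$ is well defined, has the same $\Pi_0$-reduct as $\mathcal A$, and satisfies $\phi$. Conversely, if $\mathcal B\models\phi$, then $(s^{\mathcal B})_{s\in S}$ is a solution of $P_\phi$ in $\mathcal B$.*

*Proof:* By item 3 the assignments do not conflict, and they do not touch $\Pi_0$. By item 2 and induction, each $s\in S$ has value $d_s$ in $\mathcal A[d]$. So $\phi$ holds by item 1. The converse is immediate. $\Box$

## 3 General uniform interpolation

Let $\phi$ be a ground formula, and let $\Sigma_s\subseteq\Sigma$ and $C_s\subseteq C$ be sets of symbols occurring in $\phi$. We call the symbols in $\Pi_0\cup\Sigma_s\cup C_s$ *shared*, and likewise the ground terms and formulae built from them. A ground formula is *admissible* if every symbol it has in common with $\phi$ is shared. It may contain symbols that do not occur in $\phi$.

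**Definition 1** ([12]). A *$\mathcal T$-general uniform interpolant* of $\phi$ w.r.t. $\Sigma_s\cup C_s$ is a shared formula $\psi$ such that

1. $\phi\models_{\mathcal T}\psi$, and
2. $\psi\models_{\mathcal T}\theta$ for every admissible $\theta$ with $\phi\models_{\mathcal T}\theta$.

$\mathcal T$ has *general uniform interpolation* if such a $\psi$ exists for all $\phi$, $\Sigma_s$ and $C_s$.

## 4 General uniform interpolation in theory extensions

Both proofs obtain condition 2 in the same way. Given a model $\mathcal A$ of the proposed interpolant, we choose $d$ so that passing to $\mathcal A[d]$ does not change the truth value of $\theta$.

### 4.1 (I) Function symbols in local theory extensions

Let $\mathcal T_0$ allow quantifier elimination, let $\mathcal T=\mathcal T_0\cup\mathcal K$ with $\mathcal K$ as in Section 2.2, and let $G$ be a finite set of ground clauses. For a finite set $I$ of ground instances of $\mathcal K$, put $\phi=G\wedge I$. Let $R\subseteq S$ consist of the constants in $C_s$, the terms with root in $\Sigma_s$, and their subterms. Let $\Gamma$ be a ground equivalent of
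$$\exists\bar x\,\Big(P_\phi(\bar x)\wedge\bigwedge_{s\in R}x_s\approx s\Big).$$
Up to equivalence, this is the output of Algorithm 1 of [12] when $I$ is the set of instances used there.

**Theorem 2** (cf. [12, Theorem 7]). *In this setting:*

*(1) $G\models_{\mathcal T}\Gamma$.*

*(2) Let $\Sigma_1$ be the set of extension symbols of $G$ outside $\Sigma_s$, and let $\Sigma_i=\Sigma\setminus(\Sigma_s\cup\Sigma_1)$. Assume that:*

- *the extension $\mathcal T_0\subseteq\mathcal T$ is local;*
- *$\mathcal K=\mathcal K_s\cup\mathcal K_1\cup\mathcal K_i$, where the three parts have their extension symbols in $\Sigma_s$, $\Sigma_1$ and $\Sigma_i$ respectively;*
- *no $\Sigma_1$-symbol occurs below a $\Sigma_s$-symbol in $G$.*

*Let $\overline C_s$ be $C_s$ together with the constants of $C$ occurring below $\Sigma_s$-symbols in $G$. Then, for $I=(\mathcal K_s\cup\mathcal K_1)[G]$, the formula $\Gamma$ is a $\mathcal T$-general uniform interpolant of $G$ w.r.t. $\Sigma_s\cup\overline C_s$.*

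The meaning of $\Sigma_1$ is the one fixed in the proof in [12]. The third assumption holds there, since $G$ is flat and constants below $\Sigma_s$-symbols are not eliminated. We make no other use of flatness or linearity.

*Proof:* (1) A model $\mathcal B$ of $\mathcal T$ and $G$ satisfies $\phi$, so $(s^{\mathcal B})_{s\in S}$ witnesses $\Gamma$.

(2) The extension terms of $\phi$ all occur in $G$, $\mathcal K_s$ or $\mathcal K_1$. Hence $\phi$ contains no $\Sigma_i$-symbol, its constants from $C$ occur in $G$, and $\Gamma$ is built from $\Pi_0\cup\Sigma_s\cup\overline C_s$.

Let $\theta$ be admissible for $G$ w.r.t. $\Sigma_s\cup\overline C_s$, and let $\mathcal A$ be a model of $\mathcal T$, $\Gamma$ and $\neg\theta$. We show that $G\not\models_{\mathcal T}\theta$. Take a solution $d$ of $P_\phi$ in $\mathcal A$ with $d_s=s^{\mathcal A}$ for all $s\in R$. Then $\mathcal A[d]$ differs from $\mathcal A$ only on $\Sigma_1$ and on constants of $G$ outside $\overline C_s$. It therefore still satisfies $\mathcal T_0$, $\mathcal K_s$, $\mathcal K_i$ and $\neg\theta$. By Lemma 1 it also satisfies $G$ and $\mathcal K_1[G]$.

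Let $H$ consist of $G$ and the clauses of a conjunctive normal form of $\neg\theta$. Since $\theta$ contains no $\Sigma_1$-symbol, $\mathcal K_1[H]=\mathcal K_1[G]$. Thus $\mathcal A[d]\models\mathcal T_0\cup\mathcal K[H]\cup H$. By locality $\mathcal T\cup H$ is satisfiable, so $G\not\models_{\mathcal T}\theta$. $\Box$

### 4.2 (II) Uninterpreted function symbols and arbitrary constants

We need one fact about the base theory. Part (a) is a form of Beth definability from [2] (cf. [4, Lemma 4]), and part (b) is a finite version of [4, Lemma 3].

**Lemma 3.** *Let $\mathcal T_0$ be convex and equality interpolating and allow quantifier elimination. Let $\delta(\bar x,\bar y)$ be a constraint and $\bar p$ a tuple in a model $\mathcal A$ of $\mathcal T_0$ such that $\delta(\bar x,\bar p)$ has a solution in $\mathcal A$. Call $x_j$* fixed *if it has the same value in all these solutions.*

*(a) The value of a fixed variable is $t(\bar p)$ for some $\Pi_0$-term $t$.*

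*(b) For every finite $F\subseteq|\mathcal A|$ there is a solution in which all variables that are not fixed have values outside $F$.*

*Proof:* Both parts use the following observation.

> (†) If a quantifier-free $\Pi_0$-formula $\gamma(\bar u,\bar v)\rightarrow D(\bar u,\bar v)$ holds in $\mathcal A$ for $\bar v=\bar q$ and all $\bar u$, then $L\wedge\gamma\models_{\mathcal T_0}D$ for some constraint $L(\bar v)$ true of $\bar q$.

Indeed, eliminate the quantifiers from $\forall\bar u\,(\gamma\rightarrow D)$, pass to disjunctive normal form, and let $L$ be a disjunct true of $\bar q$.

(a) Apply (†) to $\delta(\bar x,\bar y)\wedge\delta(\bar x',\bar y)\rightarrow x_j\approx x'_j$. Equality interpolation for $L\wedge\delta(\bar x,\bar y)$ and $\delta(\bar x',\bar y)$ gives $t$.

(b) Otherwise $\delta(\bar x,\bar p)$ implies, in $\mathcal A$, the disjunction of all equations $x_j\approx c$ with $x_j$ not fixed and $c\in F$. This disjunction is nonempty, because a solution exists. Treat the elements of $F$ as further parameters. By (†) and convexity, a single equation $x_j\approx c$ holds in all solutions. So $x_j$ is fixed, a contradiction. $\Box$

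**Theorem 4** (cf. [12, Theorem 10]). *Let $\mathcal T_0$ be convex and equality interpolating and allow quantifier elimination. Then $\mathcal T=\mathcal T_0\cup\mathsf{UIF}_\Sigma$ has general uniform interpolation.*

*Proof:* Fix $\phi$, $\Sigma_s$, $C_s$ and a disjunctive normal form of $P_\phi$. A *pattern* $\pi$ consists of one of its disjuncts $\delta$, a set $N\subseteq S$, and a shared term $t_s$ for each $s\in N$, subject to the following rule:

> (∗) If $s=f(s_1,\dots,s_k)\in S$ with $f\in\Sigma_s\cup C_s$ and $s_1,\dots,s_k\in N$, then $s\in N$ and $t_s=f(t_{s_1},\dots,t_{s_k})$.

Put $\delta_\pi=\delta\wedge\bigwedge_{s\in N}x_s\approx t_s$, and let $\psi_\pi$ be a ground equivalent of
$$\exists\bar x\,\delta_\pi(\bar x)\ \wedge\bigwedge_{s\in S\setminus N}\exists\bar x\,\exists\bar x'\,\big(\delta_\pi(\bar x)\wedge\delta_\pi(\bar x')\wedge x_s\not\approx x'_s\big).$$
The formula $\psi_\pi$ is shared. It says that $\delta_\pi$ is solvable and fixes no $x_s$ with $s\notin N$. We apply Lemma 3 to $\delta_\pi$, with the values of the $t_s$ as parameters.

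**Claim 1:** *Every model $\mathcal B$ of $\mathcal T$ and $\phi$ satisfies some $\psi_\pi$.*

By Lemma 1, $(s^{\mathcal B})_{s\in S}$ satisfies some disjunct $\delta$. Let $N$ be the set of all $s\in S$ such that $s^{\mathcal B}$ is the value of a shared term. Choose such terms $t_s$ bottom-up, taking $f(t_{s_1},\dots,t_{s_k})$ whenever (∗) applies; this term is shared and has the right value. We obtain a pattern $\pi$ such that $(s^{\mathcal B})_{s\in S}$ solves $\delta_\pi$.

If $x_s$ is fixed, then $s^{\mathcal B}$ is the value of a shared term by Lemma 3(a), so $s\in N$. Hence $\mathcal B\models\psi_\pi$.

**Claim 2:** *If $\theta$ is admissible and $\phi\models_{\mathcal T}\theta$, then $\psi_\pi\models_{\mathcal T}\theta$ for every pattern $\pi$.*

Let $\mathcal A$ be a model of $\mathcal T$ and $\psi_\pi$, and let $F$ be the set of values in $\mathcal A$ of the subterms of $\theta$. By Lemma 3(b), $\delta_\pi$ has a solution $d$ with $d_s\notin F$ for all $s\notin N$. By Lemma 1, $\mathcal A[d]$ satisfies $\mathcal T$ and $\phi$, and hence $\theta$.

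The evaluation of $\theta$ in $\mathcal A$ uses only symbols of $\theta$, at arguments in $F$. Consider an assignment $f(d_{s_1},\dots,d_{s_k}):=d_s$ at such a place. Then $f$ occurs in both $\phi$ and $\theta$, so it is shared. All $d_{s_i}$ lie in $F$, so all $s_i$ lie in $N$. By (∗),
$$d_s=t_s^{\mathcal A}=f^{\mathcal A}(t_{s_1}^{\mathcal A},\dots,t_{s_k}^{\mathcal A})=f^{\mathcal A}(d_{s_1},\dots,d_{s_k}),$$
so this assignment changes nothing. Thus $\theta$ is evaluated in the same way in $\mathcal A$ and $\mathcal A[d]$, and $\mathcal A\models\theta$. This proves Claim 2.

By Claim 1, $\mathcal T\cup\{\phi\}\cup\{\neg\psi_\pi\mid\pi\text{ a pattern}\}$ is unsatisfiable. By compactness, $\phi\models_{\mathcal T}\psi_{\pi_1}\vee\dots\vee\psi_{\pi_m}$ for finitely many patterns. By Claim 2, this disjunction is a general uniform interpolant of $\phi$. $\Box$

**Remark 1.** If the signature is recursive and $\mathcal T_0$ has a recursively enumerable axiomatization, the interpolant can be computed. One enumerates the patterns, finds each $\psi_\pi$ by proof search, and searches in parallel for a proof that $\phi$ entails a finite disjunction of them.

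**Example 1.** Over linear real arithmetic, let $\phi=(a\le e\wedge e\le b\wedge f(e)\approx c)$, with $f,a,b,c$ shared.

- The pattern with $N=\{a,b,c,f(e)\}$ and $t_{f(e)}=c$ gives $a<b$.
- The pattern with $N=S$, $t_e=a$ and $t_{f(e)}=f(a)$ gives $a\le b\wedge f(a)\approx c$.

Since $\phi$ entails the disjunction of these two formulae, that disjunction is the interpolant.

## 5 Conclusions

For a convex, equality interpolating base theory with quantifier elimination, general uniform interpolation with uninterpreted functions comes down to two facts. A value determined by a constraint has a name, and all other values can be moved simultaneously out of any finite set. A finite change of function values and compactness complete the proof.

The argument gives no bound on the size of the interpolant, and Remark 1 is not meant to replace the algorithms of [4, 12]. We have not considered the further reductions in [12] concerning $\Theta$-sharing and definable functions.

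## References

1. W. Ackermann. *Solvable Cases of the Decision Problem.* North-Holland, 1954.
2. R. Bruttomesso, S. Ghilardi, and S. Ranise. Quantifier-free interpolation in combinations of equality interpolating theories. *ACM Trans. Comput. Log.*, 15(1):5:1–5:34, 2014.
3. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, and A. Rivkin. Model completeness, uniform interpolants and superposition calculus. *J. Autom. Reason.*, 65(7):941–969, 2021.
4. D. Calvanese, S. Ghilardi, A. Gianola, M. Montali, and A. Rivkin. Combination of uniform interpolants via Beth definability. *J. Autom. Reason.*, 66(3):409–435, 2022. Lemma numbers refer to the preprint *Combined covers and Beth definability*, arXiv:1911.07774.
5. S. Ghilardi, A. Gianola, and D. Kapur. Uniform interpolants in EUF: algorithms using DAG-representations. *Log. Methods Comput. Sci.*, 18(2), 2022.
6. S. Gulwani and M. Musuvathi. Cover algorithms and their combination. In *ESOP 2008*, LNCS 4960, pages 193–207.
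7. P. Hozzová and N. Bjørner. Synthesiz3 this: an SMT-based approach for synthesis with uncomputable symbols. arXiv:2504.16536, 2025.
8. A. Komuravelli, A. Gurfinkel, and S. Chaki. SMT-based model checking for recursive programs. In *CAV 2014*. arXiv:1405.4028.
9. A. Kruckman and N. Ramsey. Generic expansion and Skolemization in NSOP₁ theories. arXiv:1706.06616.
10. J. C. C. McKinsey. The decision problem for some classes of sentences without quantifiers. *J. Symb. Log.*, 8:61–76, 1943.
11. V. Sofronie-Stokkermans. Hierarchic reasoning in local theory extensions. In *CADE-20*, LNCS 3632, pages 219–234, 2005.
12. V. Sofronie-Stokkermans. On symbol elimination and uniform interpolation in theory extensions. arXiv:2506.01664, 2025. Extended version of a paper in *CADE-30*.
13. P. M. Winkler. Model-completeness and Skolem expansions. In *Model Theory and Algebra*, Lecture Notes in Mathematics 498. Springer, 1975.
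14. G. Yorsh and M. Musuvathi. A combination method for generating interpolants. In *CADE-20*, LNCS 3632, 2005.

## A Convexity for conjunctions of atoms

This appendix is not used above. It covers the definition of convexity as it is worded in [12].

**Theorem 5.** *Let $\mathcal T_0$ be universal and equality interpolating, allow quantifier elimination, and satisfy the convexity condition for conjunctions of atoms. Then $\mathcal T_0\cup\mathsf{UIF}_\Sigma$ has general uniform interpolation.*

Observation (†) and Lemma 3(a) remain available, since their proofs do not use convexity. In a model $\mathcal M$ of $\mathcal T_0$, a *polynomial* is a $\Pi_0$-term with parameters. A set is *primitive* if it is defined by an existentially quantified constraint with parameters. The next proof uses a product argument in the style of McKinsey [10] and a gadget of the kind familiar from graph 3-colouring.

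**Lemma 6.** *Under the assumptions of Theorem 5, the following hold in every model $\mathcal M$ of $\mathcal T_0$.*

*(a) A conjunction of polynomial equations which implies a nonempty finite disjunction of polynomial equations implies one of them.*

*(b) A partial function with primitive graph is a restriction of a polynomial.*

*(c) A finite primitive subset of $|\mathcal M|$ has at most two elements.*

*Proof:* (a) The $\Sigma_0$-algebra $\mathcal M^n$ embeds into a model $\mathcal N$ of $\mathcal T_0$. Otherwise, by compactness and convexity for atoms, finitely many equations true in $\mathcal M^n$ would be $\mathcal T_0$-inconsistent or would entail $c\approx c'$ for two distinct elements. Both are refuted by a suitable projection $\mathcal M^n\to\mathcal M$.

Suppose each of the $n$ disjuncts has a counterexample in $\mathcal M$. With the parameters placed on the diagonal, these counterexamples form a tuple in $\mathcal M^n$, hence in $\mathcal N$, satisfying the conjunction and no disjunct. The substructure of $\mathcal N$ on the diagonal is a model of $\mathcal T_0$ by universality, and is elementary by quantifier elimination. So it contains such a tuple too. As an algebra it is isomorphic to $\mathcal M$, a contradiction.

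(b) Let $\exists\bar z\,\delta(\bar u,a,\bar z)$ define the graph. Apply (†) to $\delta(\bar u,a,\bar z)\wedge\delta(\bar u,a',\bar z')\rightarrow a\approx a'$, and then equality interpolation.

(c) Otherwise, adding disequations gives a primitive set $Y$ with exactly three elements, which we call $0,1,2$. For $a\in\{0,1\}$ and $y\in\{0,2\}$, consider the primitive condition on $(a,y,u)$
$$\exists z,w\ \big(\{z,u,w\}=Y\wedge u\ne2\wedge w\ne0\wedge z\ne a\wedge z\ne y\big).$$
The first three conjuncts allow exactly the triples $(z,u,w)=(0,1,2),(1,0,2),(2,0,1)$. So the condition determines $u$, and (b) gives a polynomial $h$ with
$$h(1,2)=1,\qquad h(0,0)=h(0,2)=h(1,0)=0 .$$
For $\{a,a'\}=\{0,1\}$, let $V_a$ be the set of all solutions $(y_1,y_2)$ in $\mathcal M$ of $h(a,y_1)\approx h(a',y_2)$. Then
$$(0,0)\in V_0\cap V_1,\qquad(2,0)\in V_0\setminus V_1,\qquad(0,2)\in V_1\setminus V_0 .$$
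The partial function with value $a$ on $V_a\setminus V_{a'}$ has the primitive graph
$$\exists a'\ \big(\{a,a'\}=Y\setminus\{2\}\wedge h(a,y_1)\approx h(a',y_2)\wedge h(a',y_1)\not\approx h(a,y_2)\big),$$
so it is a restriction of a polynomial $t$. Every point of $V_a$ lies in $V_{a'}$ or satisfies $t\approx a$. Since $V_a\not\subseteq V_{a'}$, part (a) shows that $t=a$ on all of $V_a$. At $(0,0)$ this gives $0=1$, a contradiction. $\Box$

*Proof of Theorem 5:* We follow the proof of Theorem 4. For a pattern $\pi$ put $J=S\setminus N$. Call a family of solutions of $\delta_\pi$ *separated* if any two members differ at every $s\in J$. Let $\psi_\pi$ now say that there is a separated family of size $2|J|+1$. For $J=\emptyset$ nothing changes, so we check the two claims for $J\ne\emptyset$.

**Claim 1.** Choose $\pi$ from $\mathcal B$ as before, and let $\bar p$ be the values of the $t_s$. Suppose the separated families in $\mathcal B$ have a finite maximum size $r$.

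The existence of a separated family of size $r$ is equivalent to a quantifier-free condition on the parameters, and $\mathcal T_0$ is universal. Herbrand's theorem therefore gives finitely many tuples of $\Pi_0$-terms in $\bar p$ and further variables $\bar z$ such that, for every value of $\bar z$, one of these tuples is such a family. By maximality, the solution $(s^{\mathcal B})_{s\in S}$ agrees with a member of that family at some $s\in J$.

Thus a finite disjunction of equations $t(\bar p,\bar z)\approx s^{\mathcal B}$, with $s\in J$, holds for all $\bar z$. By Lemma 6(a), a single one does. Lemma 3(a), applied to the constraint $x\approx t(\bar p,\bar z)$, shows that $s^{\mathcal B}$ is the value of a shared term. This contradicts $s\notin N$.

**Claim 2.** We only need a solution $d$ in $\mathcal A$ with $d_s\notin F$ for all $s\in J$; the rest of the argument is unchanged. Suppose there is none. Take a minimal set $E\subseteq J\times F$ such that every solution satisfies $x_s\approx c$ for some $(s,c)\in E$.

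Fix $s\in J$, and add to $\delta_\pi$ the disequations $x_{s'}\not\approx c$ for all $(s',c)\in E$ with $s'\ne s$. By the choice and minimality of $E$, the remaining values of $x_s$ form exactly the set $\{c\mid(s,c)\in E\}$. By Lemma 6(c) this set has at most two elements, so $|E|\le2|J|$. But each pair in $E$ accounts for at most one member of a separated family of size $2|J|+1$, a contradiction.

Compactness now gives the interpolant as before. $\Box$
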